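# From Deep to Cascade: What Weight Decay Measures in Analytic Networks, and an Exponential Separation from ReLU

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we characterise the weight decay penalty of deep networks with analytic activations (tanh, erf, softplus, GELU, SiLU) when depth and width are unrestricted. We show that a network whose squared weights sum to $R\ge2$ is exactly equal, on the unit ball, to a cascade of $O(R)$ kernel machines. The machines share one fixed kernel and form only $O(\log^2R)$ stages, each stage selecting its weights from the outputs of earlier stages. A converse shows that cascades determine the penalty up to a quasi-polynomial, whichever analytic activation is used. We then prove average-case lower bounds for cascades. These yield an additive function of $D$ variables that needs penalty $\Omega(D)$ with every analytic activation but only $O(\log^3D)$ with ReLU. Finally, we show that weight decay learns this function from quasi-polynomially many samples with ReLU, and needs $\exp(D^{\Omega(1)})$ samples with any analytic activation.

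## 1 Introduction

Weight decay is defined on parameters, but its effect on learning depends on which functions it makes cheap. For a kernel machine the answer is classical, as the penalty is a squared norm in a reproducing kernel Hilbert space (RKHS). For ReLU networks there is also a substantial theory. However that theory rests on homogeneity, which activations such as tanh and GELU do not have.

Shilton et al. (2020) approached the analytic case by pushing the weights forward through the Taylor series of each activation, which turns a finite network into a single indefinite kernel machine. Their work leaves three questions. Can the penalty be described in the flat representation, without reference to the weight matrices? Does it behave like best-subset selection, as they suggest? And may ReLU be treated as a limiting case? The difficulty is that the norm of a single machine passes through another power series at every layer, and so soon loses contact with the penalty.

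In this paper we show that the difficulty disappears if we allow several kernel machines, used adaptively. Each large singular value of a weight matrix is assigned one machine, and the rest of the network is pushed forward exactly at small cost. The number of machines is linear in the penalty, and the number of adaptive stages is polylogarithmic in it, regardless of depth, width and input dimension. Conversely, every such cascade can be approximated by a network of controlled penalty. This answers the first question up to a quasi-polynomial.

With regard to the second question, we show that neither the machines nor the stages can be dispensed with. On a suitable additive target, a network of penalty $R$ explains no more variance than a subset of $O(R)$ of the terms. On a target that requires $k$ successive look-ups, the penalty grows exponentially in $k$.

We finish by considering ReLU, for which neither restriction holds. The answer to the third question is therefore negative, for learning as well as for approximation:

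| Task on $[0,1]^D$ | Any analytic activation | ReLU |
|---|---|---|
| Penalty, additive target | $\tilde\Theta(D)$ | $O(\log^3D)$ |
| Penalty, $k$ look-ups, $4\le k\le\log^{1/3}D$ | $(\log D)^{\Theta(k)}$ | $O(k\log D)$ |
| Samples, additive target | at least $\exp(D^{\Omega(1)})$ | $\exp(O(\log^3D))$ |

### 1.1 Notation

We write $\mathbb B$ for the unit ball of $\mathbb R^D$, where $D\ge2$. The Euclidean and operator norms are $\|\cdot\|$, the elementwise product is $\odot$, and $(a)_+=\max\{a,0\}$. The polydisc $\{u\in\mathbb C^n:\|u\|_\infty<t\}$ is $\Delta^n(t)$. Logarithms are natural. Positive constants $C,c$ depend only on the activation and may change between occurrences.

## 2 Related Work

The best known connections between networks and kernels hold at infinite width (Neal, 1996; Jacot et al., 2018). At finite width, power series place networks in an RKHS, exactly or approximately (Shalev-Shwartz et al., 2011; Zhang et al., 2016; Goel et al., 2017), or in a Kreĭn space (Shilton et al., 2020). Bietti and Mairal (2019) and Vardi et al. (2022) control such expansions by spectral norms, and our Lemma 1 is a variant of this technique. Singular value truncation under a Frobenius constraint is used by Golowich et al. (2018) and Magen and Shamir (2023). They discard the small singular values, whereas we keep them exactly.

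For ReLU, the function-space form of weight decay has been studied at depth two (Savarese et al., 2019; Ongie et al., 2020) and at larger depth (Jacot, 2023; Ongie and Parhi, 2026). Parkinson et al. (2024) separate depths two and three in sample complexity, and we borrow their method of combining cheap interpolation with expensive approximation.

Under other measures of complexity, analytic activations are no worse than ReLU. Many of them simulate it with a constant-factor increase in width and depth (Zhang et al., 2024). At each fixed depth, the GELU and SiLU variation spaces of Nakhleh and Nowak (2026) are norm-equivalent to the ReLU space. To our knowledge, no exponential separation under weight decay at unrestricted depth was known.

Our targets use the sawtooth of Telgarsky (2016) and pointer chasing (Nisan and Wigderson, 1993). The lower bound iterates local analytic parametrisations, in the spirit of Yomdin (1987). Some regularity is essential here, since $O(\log D)$ adaptive continuous measurements can recover any vector to arbitrary precision (Krieg et al., 2024).

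## 3 Preliminaries I: Deep Networks

A network of depth $d$ computes the scalar function $f=u_d$, where
$$u_1(x)=W_1x+b_1,\qquad u_q(x)=W_q\,\sigma(u_{q-1}(x))+b_q .$$
Its *penalty* is $R=\sum_q\|W_q\|_F^2$, and it is trained by minimising
$$\frac1N\sum_{i=1}^N\big(f(x_i)-y_i\big)^2+\lambda R. \tag{1}$$
Note that:

1. The depth and the widths are finite but otherwise free. Biases are not penalised, and there are no skip connections or normalisation layers.
2. We call $\sigma:\mathbb R\to\mathbb R$ *analytic* if it is not affine and extends holomorphically to a strip $|\operatorname{Im}z|<s$ on which $|\sigma'|\le L$. This covers tanh, erf, logistic, softplus, GELU and SiLU.
3. For analytic $\sigma$ we put $A=\max\{2L,4/s\}$ and $\bar R=e+A^2R$.

## 4 Preliminaries II: Cascades of Kernel Machines

We use a single kernel on $\mathbb B$, of the type considered by Shalev-Shwartz et al. (2011):
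$$K(x,x')=\big(1-\langle x,x'\rangle/4\big)^{-1}.$$
Its RKHS $\mathcal H$ consists of the functions $g(x)=\sum_k\langle a_k,x^{\otimes k}\rangle$ with $\|g\|_{\mathcal H}^2=\min\sum_k4^k\|a_k\|^2<\infty$. Each extends holomorphically to the complex unit ball, where $|g|\le2\|g\|_{\mathcal H}$.

**Definition.** Let $\Lambda\ge2$. An *$(r,m,\Lambda)$-cascade* computes
$$z_j=g_j[z_1,\dots,z_{j-1}](x)\in\mathbb R^{m_j},\qquad j=1,\dots,r,$$
and outputs $z_r$, where $m_r=1$ and $\sum_jm_j\le m$. Each component $g$ of each $g_j$ is called a *machine*. For all $z,z'$ it satisfies $g[z]\in\mathcal H$ and
$$\|g[z]-g[z](0)\|_{\mathcal H}\le\Lambda,\qquad \|g[z]-g[z']\|_{\mathcal H}\le\Lambda\|z-z'\|.$$

Thus the input is seen only through $m$ kernel machines, and an ordinary kernel machine is the case $r=m=1$. Empty stages are allowed.

Put $B=(3m\Lambda)^r$. If each machine is evaluated with error at most $\delta$, then the largest error $e_j$ up to stage $j$ obeys $e_j\le\delta+2\sqrt m\Lambda e_{j-1}$. The same recursion, with $2\Lambda$ in place of $\delta$, compares $x$ with $0$. Hence
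$$e_r\le B\delta,\qquad \|z_j(x)-z_j(0)\|_\infty\le B. \tag{2}$$

## 5 Cascade Representation for Deep Networks

Throughout this section $\sigma$ is analytic. We begin with a form of push-forward that does not depend on width. For $u:\mathbb B\to\mathbb R^n$ define
$$\|u\|_*=\inf\Big\{\sum_{k\ge0}2^k\|A_k\|:\ u(x)=\sum_{k\ge0}A_kx^{\otimes k}\Big\},\qquad \operatorname{osc}(u)=\|u-u(0)\|_* .$$
Clearly $\|Wu\|_*\le\|W\|\|u\|_*$, and $\|u\|_{\mathcal H}\le\|u\|_*$ when $n=1$.

**Lemma 1.** *If $\operatorname{osc}(u),\operatorname{osc}(u')\le s/2$ then $\|\sigma(u)-\sigma(u')\|_*\le2L\|u-u'\|_*$. In particular $\operatorname{osc}(\sigma(u))\le2L\operatorname{osc}(u)$.*

*Proof.* The map $(A_kx^{\otimes k})\odot(A'_lx^{\otimes l})$ consists of some of the coordinates of $(A_k\otimes A'_l)x^{\otimes(k+l)}$. So $\|\cdot\|_*$ is submultiplicative under $\odot$. With $u_t=tu+(1-t)u'$ we have
$$\sigma(u)-\sigma(u')=\int_0^1\sigma'(u_t)\odot(u-u')\,dt .$$
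By Cauchy's estimate, $\sigma'(u_t)=\sum_ka_k\odot(u_t-u_t(0))^{\odot k}$ with $\|a_k\|_\infty\le Ls^{-k}$. Multiplication by $\sigma'(u_t)$ therefore has norm at most $L\sum_k2^{-k}=2L$. For the last claim take $u'=u(0)$. ∎

Lemma 1 flattens any network whose layers contract. In a general network only $O(R)$ directions fail to contract, and once their values have been measured we may treat them as biases.

It might appear that this needs one stage per layer. However, after $p$ layers have been treated in this way, the remaining dependence on $x$ is exponentially small in $p$. Many further layers can then be flattened together before that dependence is amplified again. This gives our central result (proof in supplementary):

**Theorem 2.** *For every $\beta\ge e$, a network of penalty $R$ is equal on $\mathbb B$ to an $(r,m,\Lambda)$-cascade with*
$$m\le\beta^2\bar R,\qquad r\le3+\frac{\log\bar R}{\log(1+\log\beta/\log\bar R)},\qquad \Lambda=(2+s)e^{\bar R}.$$
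*Apart from its bias, each machine has norm at most $C\sqrt{\bar R}$. In particular $\beta=e$ gives $m\le e^2\bar R$ and $r\le3+2\log^2\bar R$.*

The stages count adaptive accesses to the input. Any further depth in the network acts on the few measured values, and is absorbed in the dependence of $g_j[z]$ on $z$.

### 5.1 Equivalent Networks for Cascades

That dependence is only required to be Lipschitz, so cascades might seem far more general than networks. The next theorem shows that they are not (proof in supplementary):

**Theorem 3.** *Let $0<\epsilon\le\frac12$ and $Q=m+\log(D\Lambda/\epsilon)$. Every $(r,m,\Lambda)$-cascade is within $\epsilon$, uniformly on $\mathbb B$, of a network of penalty at most $Q^{Cr}$.*

### 5.2 Regularisation Properties

Let $P_\epsilon(f)$ be the infimum of $R$ over networks within $\epsilon$ of $f$ on $\mathbb B$. Let $\kappa_\epsilon(f)$ be the infimum of $m+2^r+\log\Lambda$ over cascades within $\epsilon$ of $f$.

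**Corollary 4.** *For every $f$ and $0<\epsilon\le\frac12$,*
$$\kappa_\epsilon(f)\le C\big(1+P_\epsilon(f)\big)^3,\qquad P_{2\epsilon}(f)\le\big(\kappa_\epsilon(f)+\log(D/\epsilon)\big)^{C\log\kappa_\epsilon(f)}.$$

*Proof.* Apply Theorem 2 with $\beta=\bar R$, so that $m\le\bar R^3$ and $2^r\le8\bar R$. The second bound is Theorem 3. ∎

The quantity $\kappa_\epsilon$ refers to neither weight matrices nor an activation. Hence all analytic activations induce the same regulariser, up to a quasi-polynomial in the penalty and $\log(D/\epsilon)$.

## 6 Sparsity, Depth and Convergence

In this section $D$ is sufficiently large, $X$ is uniform on $[0,1]^D$, and *error* means mean squared error. Let $k\le\log^3D$ be an integer, let $M=D^{100k}$, and put $k_D=\lceil3\log^2D\rceil$. We use two targets, each of mean zero and variance one.

The first is additive. With the triangle wave $\tau(t)=1-4\operatorname{dist}(t,\mathbb Z)$, let
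$$\mathrm{Sum}_k(x)=\sqrt{3/D}\,\sum_{i=1}^D\tau(Mx_i).$$

The second is sequential. Let $\ell=2\lfloor D/2k\rfloor$, and label $k\ell$ of the coordinates as $x_{j,i}$, where $0\le j<k$ and $0\le i<\ell$. With $\pi(t)=\lfloor\ell Mt\rfloor\bmod\ell$, let
$$i_0=0,\qquad i_{j+1}=\pi(x_{j,i_j}),\qquad \mathrm{Hop}_k(x)=(-1)^{i_k}.$$

Call $f$ *locally an $(r,m)$-cascade* if every translate $f(x_0+\cdot)$ is an $(r,m,\exp(D^{3/2}))$-cascade on $\mathbb B$. Translation changes only the biases of a network. So Theorem 2 supplies such representations whenever $\bar R\le D$.

**Theorem 5.** *If $f$ is locally an $(r,m)$-cascade and $r<k$, then*
$$\mathbb E(f-\mathrm{Sum}_k)^2\ge1-\frac{21m}{D},\qquad \mathbb E(f-\mathrm{Hop}_k)^2\ge1-\frac{5k^2(m+k)}{D}.$$

The proof (in supplementary) shows that, given the outputs of the machines and some side information, $X$ is almost uniform on an analytic patch of codimension at most $m$. Each stage shrinks the patch by a polynomial factor in $D$. As there are few stages, the final patch still contains many periods of the target.

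### 6.1 Sparsity Analysis

**Theorem 6.** *Consider the target $\mathrm{Sum}_{k_D}$.*

1. *For analytic $\sigma$, every network has error at least $1-C(1+R)/D$.*
2. *For analytic $\sigma$ and each $j\le D$, some network with $R\le j\log^CD$ has error at most $1-j/D+D^{-2}$.*
3. *Some ReLU network with $R\le C\log^3D$ has error zero.*

*Proof.* Part 1 is trivial if $\bar R>D$. Otherwise it follows from Theorem 5 and Theorem 2 with $\beta=e$, since $3+2\log^2D<k_D$. The constructions are in the supplementary. ∎

Keeping $j$ of the $D$ terms gives error $1-j/D$. So on this target, weight decay with an analytic activation matches best-subset selection with a budget of $R$ terms, up to logarithmic factors.

### 6.2 Depth Analysis

**Theorem 7.** *Let $P(k)$ be the infimum of the penalties of networks with error at most $\frac12$ on $\mathrm{Hop}_k$. For analytic $\sigma$,*
$$(\log D)^{ck}\le P(k)\le(\log D)^{Ck}\quad\text{if }4\le k\le\log^{1/3}D,\qquad P(k_D)\ge\frac{cD}{\log^4D}.$$
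*For ReLU, $P(k)\le Ck\log D$ for all $k\le k_D$.*

*Proof.* Suppose $4\le k\le\log^{1/3}D$ and $\bar R\le(\log D)^{k/10}$, so that $\log\bar R\le\sqrt{\log D}$. Theorem 2 with $\beta=D^{1/4}$ gives $m\le D^{2/3}$ and
$$r\le3+\frac{k\log\log D}{10\log(\frac14\sqrt{\log D})}<3+\frac k4\le k .$$
By Theorem 5 the error exceeds $\frac12$. The same holds for $k=k_D$ and $\bar R\le cD/\log^4D$, on taking $\beta=e$. The constructions are in the supplementary. ∎

As $\mathrm{Hop}_k$ is approximated by a cascade of $k+1$ machines, the exponential dependence on $r$ in Theorem 3 is necessary. Theorems 5 and 7 also show that the number of stages in Theorem 2 has the right order when $\beta=D^{1/4}$ and $R=(\log D)^{Ck}$ in this range.

### 6.3 Sample Complexity Analysis

Finally, the gap in penalty becomes a gap in learning (proof in supplementary):

**Theorem 8.** *Draw $N$ independent uniform inputs and label them by $\mathrm{Sum}_{k_D}$. Let $\hat f$ be any network whose objective (1) is at most twice the infimum over all depths and widths. Each of the following holds with probability at least $1-1/D$.*

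1. *For ReLU, if $0<\lambda\le1/D$ and $N\ge\exp(C\log^3D)$, then $\hat f$ has error at most $C\log^3D/D$.*
2. *For analytic $\sigma$, if $N\le\exp(D^c)$, then for every $\lambda>0$ the error of $\hat f$ is at least $1-D^{-1/2}$.*

## 7 Conclusions

We have shown that a deep network with an analytic activation is exactly a short cascade of kernel machines. Weight decay charges at least linearly for the machines, and can charge exponentially for the stages. This describes the regulariser independently of the activation and separates all analytic activations from ReLU.

The description is quasi-polynomial rather than exact, and it is informative mainly when $R$ is smaller than $D$. The separating targets oscillate rapidly, and the learning result concerns near-minimisers of (1) rather than a training algorithm. The bound on the number of stages uses the absence of skip connections and normalisation, and we leave those architectures open.

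## Supplementary: Details of Proofs

### S.1 Cascade Representation (Theorem 2)

**Clamping.** For $q<d$, let the columns of $U_q$ be the left singular vectors of $W_q$ whose singular values exceed $1/(A\beta)$. There are at most $A^2\beta^2\|W_q\|_F^2$ of them, and $\|(I-U_qU_q^{\rm T})W_q\|\le1/(A\beta)$.

Given $0\le p<d$ and vectors $\zeta=(\zeta_1,\dots,\zeta_p)$, define a clamped network. Put $h_0^\zeta=x$ and $h_q^\zeta=\sigma(u_q^\zeta)$, where
$$u_q^\zeta=\begin{cases}U_q\zeta_q+(I-U_qU_q^{\rm T})(W_qh^\zeta_{q-1}+b_q),&q\le p,\\ W_qh^\zeta_{q-1}+b_q,&q>p.\end{cases}$$
If $\zeta_q=U_q^{\rm T}u_q(x)$ for all $q\le p$, then by induction $u_q^\zeta(x)=u_q(x)$ for every $q$.

**Norms.** Let $\gamma_q=A\|W_q\|$ and $G(p,q)=\beta^{-p}\prod_{l=p+1}^q\gamma_l$. We have $\gamma_q\le\sqrt{\bar R}$. Since $\log\gamma\le\gamma^2$, any product of distinct $\gamma_l$ is at most $e^{\bar R}$.

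As $\|x\|_*=2\le As/2$, Lemma 1 gives inductively $\operatorname{osc}(u_q^\zeta)\le\frac s2\beta^{-q}$ for $q\le p$. For these $q$ it also gives
$$\|u_q^\zeta-u_q^{\zeta'}\|_*\le\sum_{l\le q}\beta^{l-q}\|\zeta_l-\zeta_l'\|\le2\|\zeta-\zeta'\|.$$
Now let $q>p$, and suppose that $G(p,l)\le1$ for all $p<l<q$. Then Lemma 1 continues to apply at every layer before $q$, so for all $\zeta,\zeta'$,
$$\operatorname{osc}(u_q^\zeta)\le\tfrac s2G(p,q)\le\tfrac s2\sqrt{\bar R},\qquad \|u_q^\zeta-u_q^{\zeta'}\|_*\le2e^{\bar R}\|\zeta-\zeta'\|. \tag{3}$$

**Stages.** Let $p_0=0$. Let $p_j$ be the least $q$ with $p_{j-1}<q<d$ and $G(p_{j-1},q)>1$. If there is no such $q$, set $r=j$ and stop.

Stage $j$ uses the network clamped up to layer $p_{j-1}$, with $\zeta$ given by the outputs of the earlier stages. For $j<r$ its machines are the components of $U_q^{\rm T}u_q^\zeta$ for $p_{j-1}<q\le p_j$. Stage $r$ has the single machine $u_d^\zeta$.

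By induction each stage returns the true values $U_q^{\rm T}u_q(x)$, and the last returns $f(x)$. There are at most $1+A^2\beta^2R\le\beta^2\bar R$ machines, and (3) gives the required norm and Lipschitz bounds.

**Counting.** For $2\le j\le r-1$ we have
$$p_{j-1}\log\beta<\sum_{l=p_{j-1}+1}^{p_j}\log\gamma_l\le\min\{\bar R,\ (p_j-p_{j-1})\log\bar R\}.$$
Thus $p_j\ge(1+\log\beta/\log\bar R)\,p_{j-1}$ and $p_{j-1}\le\bar R$. If $r\ge3$ then, as $p_1\ge1$,
$$(1+\log\beta/\log\bar R)^{r-3}\le p_{r-2}\le\bar R .$$
This is the stated bound on $r$. ∎

### S.2 Equivalent Networks (Theorem 3)

Delete empty stages, so that $r\le m$ and $\log B\le CQ^2$.

**Identity neurons.** Fix $t_1$ with $\sigma'(t_1)\ne0$. A neuron that simply outputs its input $y$ may be replaced by $n$ copies of $\sigma(t_1+y/\sqrt n)$. We divide the outgoing weights by $\sqrt n\,\sigma'(t_1)$ and remove the constant term using the next biases. As $n\to\infty$ the network converges uniformly on $\mathbb B$, while its penalty grows by at most the factor $\max\{1,\sigma'(t_1)^{-2}\}$. So it suffices to reach error $\epsilon/2$ with identity neurons allowed.

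**Monomials.** Kolmogorov's inequality (1939) states that $\|\phi'\|_\infty\le\frac\pi2\|\phi\|_\infty^{1-1/n}\|\phi^{(n)}\|_\infty^{1/n}$ on $\mathbb R$. Applied to the non-constant function $\phi=\sigma'$, it yields points $t_l$ with $|\sigma^{(l)}(t_l)|\ge c^l$ for every $l\ge1$.

We use the finite difference construction of Lin et al. (2017). For $y\in[-2,2]^l$ and $h>0$,
$$\Big|\sum_{\varepsilon\in\{\pm1\}^l}\frac{\varepsilon_1\cdots\varepsilon_l\,\sigma(t_l+h\langle\varepsilon,y\rangle)}{(2h)^l\sigma^{(l)}(t_l)}-y_1\cdots y_l\Big|\le h(Cl)^{l+1}. \tag{4}$$
Indeed, the sum equals $y_1\cdots y_l\,\mathbb E\,\sigma^{(l)}(t_l+h\langle w,y\rangle)/\sigma^{(l)}(t_l)$ for $w$ uniform on $[-1,1]^l$, and $|\sigma^{(l+1)}|\le L\,l!\,s^{-l}$.

**Polynomial steps.** Let $S\ge Q$ be chosen below. The network carries the input on identity neurons with weight matrix $I/\sqrt D$. This costs one per layer and leaves $D^{-n/2}x$ after $n$ layers. It also carries at most $S$ *registers*, whose values lie in $[-2,2]$, at unit scale.

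Consider a polynomial map of $x$ and the registers with degree at most $S$, at most $e^S$ terms, and coefficients at most $e^S$ in modulus. After $n$ layers, apply (4) to each term with $h=e^{-CS^2}D^{-n/2}$. The incoming weights have Frobenius norm at most one, and the total error is at most $e^{-S}$.

The outgoing weights also have Frobenius norm at most one once they are multiplied by $2^{-a}$, for some integer $a\le CS^3(n+1)$. A further $a$ layers of identity neurons of weight two restore the scale and place the result in new registers. If the polynomial does not involve $x$, we take $h=e^{-CS^2}$ and $a\le CS^3$ instead. Each layer costs $O(S)$.

**A stage as a polynomial.** We store the normalised outputs $\theta_j=(z_j(x)-z_j(0))/2B$, whose entries lie in $[-\frac12,\frac12]$ by (2). In these variables a machine becomes a $\Lambda$-Lipschitz map $\theta\mapsto G[\theta]\in\mathcal H$, of norm at most $2m\Lambda$ when $\|\theta\|_\infty\le1$.

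Substitute $\theta_i=\cos\varphi_i$ and take the Fejér mean of order $2^b$ in each variable. This approximates $G$ within $Cm\Lambda b2^{-b}$ by
$$\sum_{0\le\alpha_i<2^b}G_\alpha\prod_iT_{\alpha_i}(\theta_i),\qquad \|G_\alpha\|_{\mathcal H}\le2^{m+1}m\Lambda,$$
where the $T_\alpha$ are Chebyshev polynomials. Truncating $G_\alpha$ at degree $b'$ changes it by at most $2^{-b'}\|G_\alpha\|_{\mathcal H}$ on $\mathbb B$.

The values $T_{2^l}(\theta_i)$, $l<b$, are obtained in $b$ polynomial steps from $T_{2^{l+1}}=2T_{2^l}^2-1$. By the identity $T_{2^l+j}=2T_{2^l}T_j-T_{2^l-j}$, each $T_{\alpha_i}$ is multilinear in these values, with coefficients of total modulus at most $3^b$.

Let $\delta=\epsilon/4B^2$. With $b,b'\le Q^C$, each stage is therefore within $\delta/2$ of a polynomial in $x$ and the values $T_{2^l}(\theta_i)$. Its degree is at most $Q^C$. Its number of terms, its coefficients and its Lipschitz constant on arguments in $[-2,2]$ are at most $\exp(Q^C)$.

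Taking $S$ to be a sufficiently large fixed power of $Q$, the network computes each stage within $\delta$. By (2), the stored values $\theta$ stay in $[-1,1]$. We finally multiply by $2B$, using $O(\log B)$ layers, and add $z_r(0)$. The error is at most $2B^2\delta=\epsilon/2$.

**Cost.** Only one step per stage involves $x$. So each stage takes the number of layers from $n$ to at most $Q^C(n+1)$, and the total penalty is at most $Q^{Cr}$. ∎

*Remark.* Fix all the parameters and the first $r-1$ stages. Before its identity neurons are replaced, the function computed by this network depends linearly on the last machine $g_r$.

### S.3 The Information Revealed by One Stage

**Lemma 9.** *Let $\psi$ be continuous and plurisubharmonic on $\Delta^n(3/2)$, with $0\le\psi\le K$. Let $Y$ be uniform on $[-1,1]^n$ and let $0<t\le\frac18$. Then*
$$\mathbb E\Big[\max_{\zeta\in\mathbb C^n,\ \|\zeta-Y\|_\infty\le t}\psi(\zeta)-\psi(Y)\Big]\le CnKt\log(1/t).$$

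*Proof.* First let $n=1$. Take a smooth cutoff $\chi\ge0$, compactly supported in $|\zeta|<\frac32$ and equal to one on $|\zeta|\le\frac54$. Then $\chi\psi$ is the convolution of $\frac1{2\pi}\log|\cdot|$ with
$$\chi\nabla^2\psi+2\nabla\cdot(\psi\nabla\chi)-\psi\nabla^2\chi .$$
The first term is a positive measure of mass $\int\psi\nabla^2\chi\le CK$. The other two are supported in $|\zeta|\ge\frac54$. So on $|\zeta|\le\frac98$ we have the Riesz decomposition
$$\psi(\zeta)=h(\zeta)+\int\log|\zeta-w|\,d\nu(w),\qquad \nu\ge0,\quad \nu(\mathbb C)\le CK,\quad |\nabla h|\le CK .$$
The increment at $y$ is therefore at most $CKt+\int\log(1+t/|y-w|)\,d\nu(w)$. Integrating over $y\in[-1,1]$ proves the case $n=1$.

In general, let $\psi_i$ be the maximum of $\psi$ over such perturbations of the first $i$ coordinates. The function $\psi_{i-1}$ is continuous and subharmonic in coordinate $i$. So $\mathbb E[\psi_i-\psi_{i-1}]\le CKt\log(1/t)$, and we sum over $i$. ∎

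**Lemma 10.** *Let $g:\Delta^n(2)\to\mathbb C^m$ be holomorphic and real on real points, with $\|g\|_\infty\le1$. Let $0<\delta\le1$. Let $1/\eta$ be a sufficiently large integer, at least $n+m$ and at least $\log(1/\delta)$, and put $\rho=\eta^{15}/2$. Let $Y=(U,\xi)$ be uniform on $[-1,1]^{n+m}$, and put $Z=g(U)+\delta\xi$.*

*Outside an event of probability at most $\eta$, there are functions $\omega,V$ of $Y$ with the following properties.*

1. *$\omega$ determines $Z$, a set $I$ of at least $n-m$ coordinates, and a holomorphic map $\Phi:\Delta^I(2)\to\Delta^n(2)$. This map is real on real points and satisfies $\Phi(v)_I=\Phi(0)_I+\rho v$.*
2. *$U=\Phi(V)$ with $V\in[-1,1]^I$. Given $\omega$, the law of $V$ is within $\eta$ of uniform in total variation.*
3. *$I$ depends only on the cell containing $Y$ in the grid of side $\eta^{11}$.*

*Proof.* Let $F(u,\xi)=g(u)+\delta\xi$. For a set $S$ of $m$ coordinates, let $J_S$ be the corresponding minor of the Jacobian of $F$. Put $\mu=\max_S|J_S|$.

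The noise coordinates give $\mu\ge\delta^m$, and Cauchy's estimate gives $\mu\le(2m)^m$ on $\Delta^{n+m}(3/2)$. Hence $\log(\mu/\delta^m)$ is plurisubharmonic with values in $[0,3\eta^{-2}]$.

Call a real point $y$ *good* if $\mu<2\mu(y)$ on the closed polydisc of radius $\eta^6$ about $y$. By Lemma 9 and Markov's inequality, $Y$ is good with probability $1-O(\eta^2)$.

*Straightening the level sets.* In each grid cell $\mathcal C$ containing a good point, fix such a point $y_0$ and a set $S$ with $|J_S(y_0)|=\mu(y_0)$. (Goodness is an open condition, so taking the first rational point makes this choice measurable.) Write $y=(v,w)$ with $w=y_S$, and likewise $y_0=(v_0,w_0)$.

On the polydisc $\mathcal P$ of radius $\eta^8$ about $y_0$, the Schwarz lemma gives $|J_S/J_S(y_0)-1|\le3\eta^2$. By Cramer's rule the entries of $\Theta=-(\partial_wF)^{-1}\partial_vF$ have the form $\pm J_{S'}/J_S$. They are therefore bounded by $3$ on $\mathcal P$.

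For complex $v,a$ with $\|v-v_0\|_\infty<2\eta^{11}$ and $\|a-w_0\|_\infty<\eta^9$, solve
$$\dot w(t)=\Theta\big(v_0+t(v-v_0),\,w(t)\big)(v-v_0),\qquad w(0)=a .$$
The speed is at most $6\eta^{10}$, so the solution stays in $\mathcal P$ for $0\le t\le1$. The map $H(v,a)=w(1)$ is holomorphic and real on real points, and
$$F(v,H(v,a))=F(v_0,a). \tag{5}$$
Solving backwards shows that each point of $\mathcal C$ equals $(v,H(v,a))$ for exactly one real pair $(v,a)$. Differentiating (5) gives
$$\partial_vH=\Theta,\qquad \det\partial_aH=\frac{J_S(v_0,a)}{J_S(v,H(v,a))}=1+O(\eta^2). \tag{6}$$

*Side information.* Divide the $v$-face of $\mathcal C$ into cubes $\mathcal Q$ of side $2\rho$. Call $(\mathcal Q,a)$ *complete* if $(v,H(v,a))\in\mathcal C$ for all $v\in\mathcal Q$. If the pair belonging to $Y$ is not complete, then by (6) the point $Y$ is within $3\eta^{14}$ of the boundary of its cell. This has probability $O(\eta^2)$. We discard this event, together with the cells that have no good point.

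Let $\omega$ consist of $\mathcal C$, $\mathcal Q$, $a$ and those noise coordinates that belong to $v$. Let $I$ be the set of the remaining coordinates of $v$, and let $V$ be $U_I$ rescaled from its range in $\mathcal Q$ to $[-1,1]^I$. Let $\Phi$ be the $u$-part of $(v,H(v,a))$, as a function of $V$.

Property 1 follows from (5) and the domain of $H$. By (6) and completeness, the conditional density of $V$ is proportional to $1+O(\eta^2)$ on the whole cube, which gives property 2. Property 3 holds because $S$ depends only on $\mathcal C$. ∎

### S.4 Lower Bounds for Cascades (Theorem 5)

We may assume that $m+k\le D/2$, as otherwise both bounds are trivial. Put $\eta=D^{-3}$, $\rho=\eta^{15}/2\ge D^{-46}$ and $\delta=e^{-D^2}$.

**The noisy cascade.** Partition $[0,1]^D$ into cubes of side $2\rho$, and reveal the centre $x_0$ of the cube containing $X$. Run the cascade for $f(x_0+\cdot)$, adding independent noise, uniform on $[-2\Lambda\delta,2\Lambda\delta]$, to each machine. By (2) its output $\tilde f$ is within $2\Lambda B\delta\le e^{-D}$ of $f(X)$.

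We claim that after stage $j$ we can write
$$X=x_0+\Psi_j(V_j),\qquad V_j\in[-1,1]^{I_j},\qquad \Psi_j(v)_{I_j}=\Psi_j(0)_{I_j}+\rho_jv, \tag{7}$$
where $\rho_j\ge\rho^{j+1}$ and $\Psi_j$ maps $\Delta^{I_j}(2)$ holomorphically into the complex unit ball. The side information revealed so far determines $\Psi_j$, $I_j$ and all noisy outputs so far. At most one coordinate per machine lies outside $I_j$.

Initially $\Psi_0(v)=\rho v$. The machines of stage $j$ are determined by the earlier side information. Subtract their biases, divide by $2\Lambda$ and compose with $\Psi_{j-1}$. The result is a map $g$ as in Lemma 10, so we reveal $\omega$ and put $\Psi_j=\Psi_{j-1}\circ\Phi$. Empty stages change nothing.

To continue, we replace $V_j$ by a variable that is exactly uniform given the side information, coupled to agree with it with probability at least $1-\eta$. We stop if the exceptional event of Lemma 10 occurs. Call this the *ideal process*. With probability at least $1-2k\eta$ it does not stop, and it has the same $X$ and the same noisy outputs as the original process.

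Clipping $f$ and $\tilde f$ to the range of the target cannot increase their errors. We may therefore work in the ideal process, at a cost of $O(kD\eta)=o(1/D)$ in the error.

**The additive target.** Condition on all the side information, so that $\tilde f$ is constant, and write $I=I_r$. Condition also on the integer vector nearest to $MX_I$, and let $w$ be the remainder.

Since $M\rho_r\ge D^{54k}$, with probability $1-o(1/D)$ the whole period cell lies in the cube over which $X_I$ is uniform. Then $w$ is uniform on $[-\frac12,\frac12]^I$. For $l\notin I$, Cauchy's estimate in (7) shows that $MX_l$ is an affine function of $w$ up to an error of at most $2/(M\rho_r^2)\le2D^{-8k}$.

Let $\Sigma_I=\sum_{i\in I}\tau(w_i)$, which has mean zero and variance $|I|/3$. For $\alpha\in\mathbb R^I$ let $s_i=\mathbb E\cos(\alpha_iw_i)$, and note that $s_i\ge-\frac13$. As $\tau$ is even, has mean zero and is bounded by one,
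$$|\mathbb E\,\tau(w_i)e^{\mathrm i\alpha_iw_i}|=|\mathbb E\,\tau(w_i)(\cos(\alpha_iw_i)-1)|\le1-s_i\le2(1-|s_i|).$$
Consequently
$$|\mathbb E\,\Sigma_Ie^{\mathrm i\langle\alpha,w\rangle}|\le2\sum_i(1-|s_i|)\prod_{j\ne i}|s_j|\le2,$$
because the last sum is the probability that exactly one of a family of independent events occurs.

The Fourier coefficients of $\tau$ are non-negative and sum to one. Allowing for the affine approximation, it follows that $|\mathbb E\,\Sigma_I\,\tau(MX_l)|\le3$ for each $l\notin I$.

Let $\Sigma=\sum_{i=1}^D\tau(MX_i)$. For any constant $a$,
$$\mathbb E(\Sigma-a)^2\ge2\,\mathbb E[\Sigma_I(\Sigma-a)]-\mathbb E\,\Sigma_I^2\ge\frac{|I|}3-6m\ge\frac{D-19m}3 .$$
Multiplying by $3/D$ and including the $o(1/D)$ terms proves the first bound.

**The sequential target.** Insert empty stages so that $r=k-1$. Put $\hat\imath_0=0$. Give stage $j$ an additional machine that reads the coordinate $X_{j-1,\hat\imath_{j-1}}$ with noise uniform on $[-\delta,\delta]$, and let $\hat\imath_j$ be the value of $\pi$ at this reading.

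There are now at most $m+k$ machines, and (7) holds as before. In the original process $\hat\imath_j=i_j$ for all $j<k$, unless a coordinate of $X$ is within $\delta$ of a jump of $\pi$. That event has probability at most $e^{-D}$.

In the ideal process, let $E_j$ be the event $(j,\hat\imath_j)\in I_j$. The event $E_0$ is certain. At stage $j$, condition on a past in which $E_{j-1}$ holds, and on the grid cell of $Y$ in Lemma 10. This fixes $I_j$.

The coordinate being read is still uniform on an interval of length $\rho_{j-1}\eta^{11}\ge D^{-46k}$, independently of the noise. Since $\pi$ has period $1/M$, the index $\hat\imath_j$ is within $\eta$ of uniform. Hence the probability that the process continues and $E_j$ fails is at most $(m+k)/\ell+\eta$.

Now condition on all the side information, and suppose that $E_{k-1}$ holds. Then $\tilde f$ is constant, while $X_{k-1,\hat\imath_{k-1}}$ is uniform on an interval of length at least $D^{-46k}$. So $(-1)^{\pi(X_{k-1,\hat\imath_{k-1}})}$ has mean $O(\eta)$.

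Let $\bar f$ be $f$ clipped to $[-1,1]$. We have shown that
$$\mathbb E[\bar f\,\mathrm{Hop}_k]\le k(m+k)/\ell+O(k\eta).$$
The second bound follows, since $\mathbb E(f-\mathrm{Hop}_k)^2\ge1-2\,\mathbb E[\bar f\,\mathrm{Hop}_k]$ and $\ell\ge D/2k$. ∎

### S.5 Constructions (Theorems 6 and 7)

**ReLU networks.** Suppose that a ReLU network has depth $O(k)$, and that its widths and weights are at most $D^C$. By homogeneity we may rescale every weight matrix to Frobenius norm at most one, adjusting the biases, at the price of multiplying the output by $D^{-O(k)}$. A ReLU neuron with a large bias is affine on bounded inputs, so $O(k\log D)$ single neurons of weight at most two restore the scale. The resulting penalty is $O(k\log D)$.

Let $\varpi(t)=2\operatorname{dist}(t,\mathbb Z)$. Since $\varpi(Dt)=\varpi(D\varpi(t)/2)$, the function $\varpi(Mt)$ on $[-1,1]$ is a composition of $O(k)$ piecewise linear maps, each with $O(D)$ pieces and slopes $O(D)$. As $\tau=1-2\varpi$, the target $\mathrm{Sum}_k$ is a network of the above form. This proves part 3 of Theorem 6.

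For $0\le i<\ell$, let $\phi_i(t)$ be the result of clipping
$$D^2\Big(1-\ell\,\varpi\big(Mt-(i+\tfrac12)/\ell\big)\Big)$$
to $[0,1]$. It vanishes unless $\pi(t)=i$, and then equals one provided $\operatorname{dist}(\ell Mt,\mathbb Z)\ge D^{-2}$. All coordinates of $X$ satisfy this proviso with probability at least $1-2/D$.

Let $e_0$ be the indicator of $i=0$, and put
$$e_{j+1}(i')=\sum_i\big(e_j(i)+\phi_{i'}(x_{j,i})-1\big)_+ .$$
At most one $\phi_{i'}$ is non-zero at any point, so $\sum_ie_j(i)\le1$ for all $j$. The function $\sum_i(-1)^ie_k(i)$ is thus bounded by one, and it has error at most $8/D$ on $\mathrm{Hop}_k$. It is again a network of the above form, which proves the ReLU bound in Theorem 7.

**Analytic networks.** We apply Theorem 3 in the variable $x/\sqrt D\in\mathbb B$. Absorbing the factor $1/\sqrt D$ in $W_1$ only reduces the penalty.

The function $\tau(Mx_i)$ is the cascade $z_1=x_i$, $z_2=\tau(Mz_1)$, with $\log\Lambda\le Ck\log D$. It is therefore approximated within $D^{-4}$ at penalty $\log^CD$. Running $j$ copies in parallel proves part 2 of Theorem 6.

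For $\mathrm{Hop}_k$ use the cascade
$$z_1=x_{0,0},\qquad z_{j+1}=\sum_i\phi_i(z_j)\,x_{j,i}\quad(1\le j<k),\qquad z_{k+1}=\sum_i(-1)^i\phi_i(z_k).$$
It has $r=m=k+1$ and $\log\Lambda\le Ck\log D$, and its error is at most $8/D$. Theorem 3 with $\epsilon=\frac12$ gives $P(k)\le(\log D)^{Ck}$. ∎

### S.6 Sample Complexity (Theorem 8)

**ReLU networks.** By Theorem 6 the infimum of (1) is at most $C\lambda\log^3D$. So $\hat f$ has penalty at most $R_0=C\log^3D$ and training error at most $R_0/D$.

We bound the Rademacher complexity $\mathcal R_N(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}|\frac1N\sum_i\varepsilon_ig(x_i)|$ by peeling, following Neyshabur et al. (2015). Let $\mathcal G_1$ be the class of linear functions of norm at most one. Let $\mathcal G_{q+1}$ be the absolutely convex hull of the functions $(g+a)_+-(a)_+$, where $g\in\mathcal G_q$ and $a\in\mathbb R$.

All of these functions are bounded by $\sqrt D$ on the cube, so we may restrict to $|a|\le\sqrt D$. The contraction inequality gives
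$$\mathcal R_N(\mathcal G_{q+1})\le2\mathcal R_N(\mathcal G_q)+3\sqrt{D/N},$$
and hence $\mathcal R_N(\mathcal G_q)\le5^q\sqrt{D/N}$.

By homogeneity and the Cauchy-Schwarz inequality, a network of depth $d$ satisfies $f-f(0)\in\big(\prod_q\|W_q\|_F\big)\mathcal G_d$. Since $10a\le e^{100a^2}$, this product is at most $10^{-d}e^{100R_0}$ when $R\le R_0$. Summing over $d$, the functions $f-f(0)$ with $R\le R_0$ have Rademacher complexity at most $e^{100R_0}\sqrt{D/N}$. They are also bounded by $e^{100R_0}\sqrt D$.

The small training error now forces $|\hat f(0)|\le e^{CR_0}\sqrt D$. By the Rademacher bound for bounded Lipschitz losses (Bartlett and Mendelson, 2002), with probability at least $1-1/D$ the error exceeds the training error by at most $e^{CR_0}D\sqrt{\log D/N}$. This is below $1/D$ when $N\ge\exp(C\log^3D)$.

**Analytic networks.** With probability at least $1-1/D$, the first coordinates of the training inputs are pairwise at least $1/(N^2D)$ apart. Labels $y\in[-1,1]^N$ are then fitted by a two-stage cascade, which reads the first coordinate and applies the piecewise linear interpolant of $y$. Here $\log\Lambda\le C\log(ND)$.

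Apply the construction of S.2 with $\epsilon=\frac12$, keeping its identity neurons. By the remark there, the map $E$ from labels to fitted values is linear, and $\|Ey-y\|_\infty\le\frac12\|y\|_\infty$. So $\|E^{-1}\|_{\infty\to\infty}\le2$, and every label vector in $[-\frac12,\frac12]^N$ is fitted exactly at penalty $\log^C(ND)$.

The actual labels are bounded by $\sqrt{3D}$, which requires $O(\log D)$ further layers. Replacing the identity neurons leaves an arbitrarily small training error. Hence, for every $\lambda>0$, the infimum of (1) is at most $\lambda\log^C(ND)$.

It follows that $\hat f$ has penalty at most $2\log^C(ND)$, which is at most $D^{1/3}$ when $N\le\exp(D^c)$. By Theorem 6 its error is at least $1-D^{-1/2}$. ∎
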